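# Sparse Tree Search in Polynomial Time for Observable POMDPs with Continuous Observation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search with likelihood weighting can solve partially observable Markov decision processes (POMDPs) with continuous observations, but its known guarantees require time exponential in the horizon. For POMDPs with a $\gamma$-observable sensor, the best known planner is quasipolynomial and needs a finite observation space. We give a planner that finds an $\epsilon$-optimal policy in time $(nD/\epsilon)^{O(\log|A|/\gamma)}$ for $n$ states, $|A|$ actions, horizon $D$, and any observation space. This is polynomial for fixed $|A|$ and $\gamma$. Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor for all $|A|\ge2$ and $\gamma\le1/2$. The planner remains polynomial when the sensor cannot separate the states within groups of bounded size, so that the filter may never forget its prior. The main tool is a determinant inequality for Bayesian updates, which also gives the optimal rate of filter stability.

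## 1 Introduction

A partially observable Markov decision process (POMDP) models an agent that controls a system while seeing only noisy measurements of its state [Kaelbling et al., 1998]. In navigation, tracking, and collision avoidance, the measurements are real vectors and the task lasts many steps.

Optimal planning is PSPACE-hard [Papadimitriou and Tsitsiklis, 1987], so practical solvers search a sampled tree. POMCPOW [Sunberg and Kochenderfer, 2018] and DESPOT-$\alpha$ [Garg et al., 2019] handle continuous observations by weighting states with observation likelihoods. Lim, Tomlin, and Sunberg [2020] justified this weighting by analyzing partially observable weighted sparse sampling (POWSS). A POWSS tree of width $C$ and depth $D$ has about $(|A|C)^D$ nodes. Its authors named guarantees for computationally efficient algorithms as the most important next step, and asked which properties make a problem difficult.

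An efficient algorithm needs a structural assumption. A standard one is *$\gamma$-observability* [Even-Dar et al., 2007]: the sensor preserves at least a fraction $\gamma$ of the distance between any two beliefs. It places no restriction on dynamics or rewards. Golowich, Moitra, and Rohatgi [2022] showed that under this assumption the filter forgets its prior within $O(\gamma^{-4}\log(nD/\epsilon))$ steps, where $n$ is the number of states. Their planner enumerates all action-observation windows of that length. This cannot be done for continuous observations. For finite ones, observability forces $|O|\ge n$, so the running time is superpolynomial even with two actions and constant $\gamma$. Their lower bound has $1/\gamma$ in the exponent, where their algorithm has $1/\gamma^4$.

This paper removes the dependence on the observation space and closes the gap in $\gamma$. The algorithm is called partially observable multilevel sparse sampling (POMSS).

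| Planner | States | Observations | Assumption | Time |
|---|---|---|---|---|
| POWSS | any | any | bounded Rényi divergence | exponential in $D$ |
| Golowich et al. | $n$ | finite | $\gamma$-observable | $(\lvert O\rvert\lvert A\rvert)^{O(\log(nD/\epsilon)/\gamma^4)}$ |
| POMSS | $n$ | any | $\gamma$-observable | $\lvert A\rvert^{O(\log(nD/\epsilon)/\gamma)}$ |

To our knowledge, no polynomial-time planner was known for this class, even with two actions, $\gamma=1/2$, and finitely many observations. The proof has two components.

1. **A few particles replace the past.** Forgetting the prior can take $\Omega(1/\gamma^2)$ steps, which is too long. We show that much earlier, after $O(\gamma^{-1}\log(nD/\epsilon))$ steps, the posterior is close to one obtained from a prior with only $O(1/\gamma)$ weighted particles.
2. **One small tree serves every belief.** We sample a tree of that depth from the uniform belief and reweight it for any other belief. Multilevel sampling keeps its size polynomial. By the first component, each leaf needs only a polynomial table of continuation values. Trees can therefore be chained over the horizon at additive cost.

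Unlike POWSS, POMSS needs a finite state space. Some dependence on $n$ is necessary to avoid exponential dependence on $D$, as a fully observed binary tree with one rewarding leaf shows. The constants in our exponent are large, so the result concerns the complexity of the problem and does not supply a practical solver.

Sections 2 and 3 give definitions and earlier work, and Section 4 describes the algorithm. Section 5 states the determinant inequality. Section 6 contains the main theorems and the matching lower bound, and Section 7 gives examples.

## 2 Preliminaries

### POMDP Formulation

The state space $S$ has $n\ge2$ elements, the action space $A$ is finite with $|A|\ge2$, and $O$ is a measurable space with a $\sigma$-finite measure $do$. At time $t=0,\dots,D-1$, action $a$ in state $s$ earns $R^a(s)\in[0,1]$. The state moves to $s'$ with probability $T^a(s,s')$, and the agent receives an observation with density $Z(o|a,s')$. All of $R,T,Z$ may depend on $t$, which we omit from the notation. A discount can be absorbed into $R$, and $\gamma$ is reserved for observability. A policy is *$\epsilon$-optimal* if its expected total reward is within $\epsilon$ of the best possible.

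Beliefs are row vectors. Define the unnormalized Bayes update
$$W_{ao}=T^a\operatorname{diag}\big(Z(o|a,\cdot)\big).$$
The optimal value functions extend to all nonnegative vectors $\mu$ through $V^*_D=0$ and
$$Q^*_t(\mu,a)=\mu R^a+\int V^*_{t+1}(\mu W_{ao})\,do,\qquad V^*_t(\mu)=\max_aQ^*_t(\mu,a).\tag{1}$$
They are positively homogeneous and lie in $[0,D\|\mu\|_1]$. Since $\int\|vW_{ao}\|_1do\le\|v\|_1$ for every $v$, induction shows that they are $D$-Lipschitz in $\|\cdot\|_1$.

**Definition 1 (Observability).** Let $\gamma\in(0,1]$. A POMDP is *$(m,\gamma)$-observable* if, for each time and action, $S$ has a partition into classes of at most $m$ states such that
$$\int\Big|\sum_sv(s)Z(o|a,s)\Big|\,do\ \ge\ \gamma\sum_{\text{classes }c}\Big|\sum_{s\in c}v(s)\Big|\qquad\text{whenever }\sum_sv(s)=0.\tag{2}$$

The case $m=1$ is the usual $\gamma$-observability. A larger $m$ allows a hidden goal or mode about which the sensor says nothing. Throughout, $\kappa=\gamma/\sqrt{2m}$.

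**Generative models.** The planner is given $T$ and $R$. It can sample from $Z(\cdot|a,s')$ and evaluate $Z(o|a,s')$. Each such call, random draw, and arithmetic operation has unit cost. Sampled transitions and bit complexity are treated at the end of Section 6.2.

**Probability notation.** A *window* starting at time $t$ is a sequence $w=(a_1,o_1,\dots,a_d,o_d)$, of length $|w|=d$. Let $u$ be the uniform belief, and put
$$W_w=W_{a_1o_1}\cdots W_{a_do_d},\qquad p_w=\|uW_w\|_1,\qquad N_w=W_w/p_w.$$
If $p_w=0$ then $W_w=0$, so such windows can be ignored. The entries of $N_w$ are nonnegative and sum to $n$. For a belief $b$, the vector $bN_w$ is the posterior from $b$, multiplied by the likelihood ratio of $w$ under $b$ and $u$.

Under the prior $u$, the next observation has density $P(o|w,a)=p_{wao}/p_w$. To sample it, draw $s'\sim uN_wT^a$ and then $o\sim Z(\cdot|a,s')$. We write $\mathbb E_{b,\pi}$ for expectation over windows generated from the prior $b$ by a deterministic policy $\pi$. For every belief $b$,
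$$\|bN_w\|_1\le n,\qquad \mathbb E_{u,\pi}\|bN_w\|_1=1.\tag{3}$$

## 3 Additional Related Work

Sparse sampling is due to Kearns et al. [2002]. Lim et al. [2023] extend the POWSS analysis to particle belief MDPs, and Kong and Indelman [2026] give a finite-time analysis of Monte Carlo tree search in continuous POMDPs. Finite-window policies are studied by Kara and Yüksel [2022], and Dobson et al. [2026] give quasipolynomial planning for decodable POMDPs. Hsu et al. [2007] bound planning time by covering numbers of reachable beliefs. Burago et al. [1996] give an approximation algorithm for the case in which a class of boundedly many states is observed without noise.

Several of our tools have precedents. Reusing one sample for many queries through likelihood ratios goes back to Rust [1997] and Broadie and Glasserman [2004]. Related sharing appears in Monte Carlo value iteration [Bai et al., 2014], DESPOT-$\alpha$, and graph sparse sampling for MDPs [Lev-Yehudi and Indelman, 2026]. The estimator inside each tree adapts the recursive multilevel method of Beck et al. [2023], which builds on multilevel Monte Carlo [Giles, 2008]. Used alone, it is exponential in the horizon.

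Atar and Zeitouni [1997] study filter stability through second exterior powers, and Benoist et al. [2019] use these for quantum trajectories. Golowich et al. [2022] use the square root of a divergence as a potential. Our inequality gives a quantitative rate for higher-dimensional volumes, and this rate improves with the dimension. The lower bound in Section 6.3 is the construction of Golowich et al. with the number of actions held fixed.

## 4 Algorithms

POMSS has five parameters: a window length $L$, a particle count $k$, a grid resolution $M$, a top level $\ell^*$, and an odd number of trees $J$.

Let $\mathcal B$ be the set of beliefs whose entries are multiples of $1/M$. This set is never enumerated. For a belief $b$, obtain $[b]\in\mathcal B$ by rounding its partial sums down to multiples of $1/M$. Zero entries stay zero, and $\|b-[b]\|_\infty\le1/M$.

Let $\mathcal B_k\subseteq\mathcal B$ contain the beliefs with at most $k$ nonzero entries, so $|\mathcal B_k|\le(n(M+1))^k$. The $k$-particle prior that best imitates $b$ after the window $w$ is
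$$x(b,w)=\arg\min_{x\in\mathcal B_k}\|(b-x)N_w\|_1.$$
It is found by enumeration, with ties broken in a fixed order.

POMSS works backward in time. At time $t$ it builds trees of depth $L_t=\min\{L,D-t\}$, using the previously constructed function $\hat V_{t+L}$. We set $\hat V_t=0$ for $t\ge D$. Each node has a window $w$ and a level $\ell$, and higher levels give more accurate estimates.

**Algorithm 1: Building a tree at time $t$**

Grow$(w,\ell)$:

1. Create a node labeled $(w,\ell)$ and store $N_w$. If $\ell=0$, return it.
2. If $|w|=L_t$, store $\hat V_{t+L}(xN_w)$ for every $x\in\mathcal B_k$, and return the node.
3. For each $a\in A$, $j=1,\dots,\ell$, and $i=1,\dots,8^{\ell-j}$, independently draw $o\sim P(\cdot|w,a)$. Attach the two subtrees $z^+_{aji}=\text{Grow}(wao,j)$ and $z^-_{aji}=\text{Grow}(wao,j-1)$, each built with fresh randomness.
4. Return the node.

The tree does not depend on the belief at which it will be queried. That belief enters only through the weights $bN_w$.

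**Algorithm 2: Evaluating a node $z$ labeled $(w,\ell)$ at a belief $b$**

EstimateV$(z,b)$:

1. If $\ell=0$, return $0$.
2. If $|w|=L_t$, return the stored value $\hat V_{t+L}(x(b,w)N_w)$.
3. Return $\max_a\text{EstimateQ}(z,b,a)$.

EstimateQ$(z,b,a)$ returns
$$bN_wR^a+\sum_{j=1}^{\ell}\frac1{8^{\ell-j}}\sum_{i=1}^{8^{\ell-j}}\Big(\text{EstimateV}(z^+_{aji},b)-\text{EstimateV}(z^-_{aji},b)\Big).$$

**Algorithm 3: POMSS**

For $t=D-1,\dots,0$:

1. Build $J$ independent trees $z_1,\dots,z_J$ with Grow$(\emptyset,\ell^*)$.
2. Define $\hat Q_t(b,a)$ as the median of the values EstimateQ$(z_i,[b],a)$, clipped to $[0,D]$ and rounded down to a multiple of $D/M$.
3. Define $\hat V_t(\mu)=\|\mu\|_1\max_a\hat Q_t(\mu/\|\mu\|_1,a)$, with $\hat V_t(0)=0$.

These functions are evaluated on demand. An evaluation reads the tables of time $t$ and never visits a later tree. The POMSS policy maintains the exact belief $b_t$, at cost $O(n^2)$ per step, and plays $\arg\max_a\hat Q_t(b_t,a)$.

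## 5 Volume Contraction

The analysis rests on the fact that Bayesian updates shrink volumes. Let $\nu$ be a nonnegative row vector. Let $Y$ be a real $k\times n$ matrix whose column $Y_s$ is zero whenever $\nu(s)=0$. Define
$$G(Y,\nu)=\sum_{s:\,\nu(s)>0}\frac{Y_sY_s^\top}{\nu(s)},\qquad\Psi(Y,\nu)=\big(\det G(Y,\nu)\big)^{1/k}.$$
The matrix $G$ is the Gram matrix of the rows of $Y$ in the chi-squared geometry at $\nu$. The exponent $1/k$ makes $\Psi(cY,c\nu)=c\,\Psi(Y,\nu)$ for $c\ge0$.

**Theorem 1 (Volume Contraction).** *Consider an $(m,\gamma)$-observable POMDP and let $k\ge2m$. For every starting time, every deterministic policy choosing the actions in a window $w$ of length $L$, and every $(Y,\nu)$ as above,*
$$\int\Psi(YW_w,\nu W_w)\,do_1\cdots do_L\ \le\ \rho_k^L\,\Psi(Y,\nu),\qquad\rho_k=1-\frac{\kappa^2k}{4(1+\kappa k)}.$$
*In particular, $\rho_k\le1-\kappa/8$ if also $k\ge1/\kappa$.*

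The proof is in Appendix A. Its idea is that an observation reweights the rank-one terms of $G$. Observability forces this reweighting to spread out the eigenvalues, which lowers their geometric mean relative to their arithmetic mean. For $m=1$, the rate is of order $\gamma^2$ at $k=2$ and reaches order $\gamma$ at $k\approx1/\gamma$.

## 6 Convergence

### 6.1 Convergence of the Filter

The case $k=2$ describes how fast the filter forgets. Write $b_w$ for the posterior from $b$ after $w$, and $\chi^2(b\|b')=\sum_sb(s)^2/b'(s)-1$.

**Corollary 1 (Filter Stability).** *In a $\gamma$-observable POMDP, for $b\ll b'$ and windows of length $L$,*
$$\mathbb E_{b,\pi}\|b_w-b'_w\|_1\le\mathbb E_{b,\pi}\sqrt{\chi^2(b_w\|b'_w)}\le(1-\gamma^2/10)^L\sqrt{\chi^2(b\|b')}.$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, let $Y$ have rows $b'$ and $b$, and let $\nu=b'$. Expanding the $2\times2$ determinant gives $\Psi(YW_w,\nu W_w)=\|bW_w\|_1\sqrt{\chi^2(b_w\|b'_w)}$. Apply Theorem 1 with $\rho_2=1-\gamma^2/(4+4\sqrt2\gamma)\le1-\gamma^2/10$. ∎

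This improves the exponential rate of Golowich et al. [2022] from order $\gamma^4$ to order $\gamma^2$, which is the best possible (Section 7.1). Waiting for the filter to forget therefore cannot give the exponent $1/\gamma$. POMSS reaches that exponent by using a larger $k$.

### 6.2 Near-Optimality of POMSS

#### Assumptions for Analyzing POMSS

We use the following conditions.

(i) The POMDP is as in Section 2 and is $(m,\gamma)$-observable, with $m$ and $\gamma$ known.

(ii) The planner knows $T$ and $R$, and can sample and evaluate $Z$.

Given $\epsilon,\delta\in(0,1)$, put $\zeta=\epsilon/(8D^3)$ and choose
$$k=\max\{2m,\lceil1/\kappa\rceil\},\qquad L=\Big\lceil\frac{16}\kappa\ln\frac{8n^2}\zeta\Big\rceil,\qquad M=\Big\lceil\frac{2n}\zeta\Big\rceil.\tag{4}$$
Let $\ell^*$ be the least integer, and $J$ the least odd integer, such that
$$4^{\ell^*}\ge\frac{16n^2(19|A|)^L}{\zeta^2},\qquad J\ge8\ln\frac{D|A|(M+1)^n}\delta.\tag{5}$$

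**Theorem 2 (Uniform Accuracy of the Q-Value Estimates).** *Under (i) and (ii), with probability at least $1-\delta$,*
$$|\hat Q_t(b,a)-Q^*_t(b,a)|\le\frac\epsilon{2D}$$
*holds simultaneously for all times $t$, beliefs $b$, and actions $a$.*

**Theorem 3 (Polynomial-Time Planning).** *Under (i) and (ii), with probability at least $1-\delta$, the POMSS policy is $\epsilon$-optimal from every initial belief. Constructing and executing it takes time*
$$\Big(\frac{nD}\epsilon\Big)^{O(m+\sqrt m\,\log|A|/\gamma)}\log^2\frac2\delta,$$
*where the implied constant is absolute. For $\gamma$-observable POMDPs, the exponent is $O(\log|A|/\gamma)$.*

We first bound the error at the leaves of a tree, then pass to its root, and finally sum the errors over time.

#### Belief Convergence at Leaf Nodes

Define the worst error from replacing a prior by $k$ particles:
$$\Delta(w)=\sup_b\ \min_{x\in\mathcal B_k}\|(b-x)N_w\|_1.$$

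**Lemma 1 (Few Particles Suffice).** *For every starting time $t\le D-L$ and every deterministic policy $\pi$, windows of length $L$ satisfy $\mathbb E_{u,\pi}\Delta(w)\le\zeta$.*

*Proof.* Let $\sigma(w)$ be the $k$-th largest singular value of $N_w$, with $\sigma(w)=0$ if $k>n$. We first show that
$$\mathbb E_{u,\pi}\,\sigma(w)^2\le4n^2e^{-\kappa L/8}.\tag{6}$$

Assume $k\le n$, and fix a $k\times n$ matrix $Y$. The entries of $uN_w$ are at most one, and a column of $N_w$ vanishes wherever $uN_w$ does. Hence $G(YN_w,uN_w)\succeq YN_wN_w^\top Y^\top$. Also $G(Y,u)=nYY^\top$. Under the prior $u$, the window has density $p_w$. Homogeneity and Theorem 1 therefore give
$$\mathbb E_{u,\pi}\det(YN_wN_w^\top Y^\top)^{1/k}\le e^{-\kappa L/8}\,n\det(YY^\top)^{1/k}.\tag{7}$$

Now let $Y$ have independent standard normal entries, independent of $w$. On the right of (7),
$$\mathbb E\det(YY^\top)^{1/k}\le\mathbb E\operatorname{tr}(YY^\top)/k=n.$$
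On the left, fix $w$ and let the columns of $U$ be the top $k$ left singular vectors of $N_w$. Then $N_wN_w^\top\succeq\sigma(w)^2UU^\top$. The integrand is thus at least $\sigma(w)^2\det(\Gamma\Gamma^\top)^{1/k}$, where $\Gamma=YU$ is a standard normal $k\times k$ matrix.

By Gram–Schmidt, $\det(\Gamma\Gamma^\top)$ is a product of chi-squared variables with $1,\dots,k$ degrees of freedom. Each has expected logarithm at least that of the first, which is $-1.27\ldots>-\ln4$. Jensen's inequality gives $\mathbb E\det(\Gamma\Gamma^\top)^{1/k}\ge1/4$. This proves (6).

Next write $N_w=N'+E$, where $N'$ has rank at most $k-1$ and $E$ has operator norm $\sigma(w)$. For a belief $b$, the vector $bN'$ is a convex combination of the rows of $N'$. These rows lie in a space of dimension at most $k-1$. By Carathéodory's theorem, $bN'=yN'$ for some belief $y$ with at most $k$ nonzero entries. Then $[y]\in\mathcal B_k$, and
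$$\|(b-[y])N_w\|_1\le\|(b-y)E\|_1+\|(y-[y])N_w\|_1\le2\sqrt n\,\sigma(w)+\frac nM.$$
The last term uses that the entries of $N_w$ sum to $n$. By (6) and (4),
$$\mathbb E_{u,\pi}\Delta(w)\le4n^{3/2}e^{-\kappa L/16}+n/M\le\zeta.\qquad∎$$

#### Induction from Leaf to Root Nodes

Fix a time $t$ and a belief $b$, and condition on all trees of later times. Then $\hat V_{t+L}$ is a fixed measurable function. Define the values that a tree would return if its expectations were exact:
$$\tilde V(w)=\hat V_{t+L}(x(b,w)N_w)\qquad\text{for }|w|=L_t,$$
and, for $|w|<L_t$,
$$\tilde Q(w,a)=bN_wR^a+\int\tilde V(wao)P(o|w,a)\,do,\qquad\tilde V(w)=\max_a\tilde Q(w,a).\tag{8}$$
These are defined for all windows, sampled or not. By (3) and the clipping in Algorithm 3, they lie in $[0,2nD]$.

**Lemma 2 (Sampling Error).** *A tree built by Grow$(\emptyset,\ell)$ with $\ell\ge1$ has at most $(5|A|)^L16^\ell$ nodes. Its root $z$ satisfies*
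$$\mathbb E\big(\mathrm{EstimateQ}(z,b,a)-\tilde Q(\emptyset,a)\big)^2\le(2nD)^2(19|A|)^L4^{-\ell}.$$

The proof is in Appendix B. Each additional step of depth multiplies the cost by a factor that depends only on $|A|$. In ordinary sparse sampling this factor also grows with the required accuracy, which would make the tree quasipolynomial.

Let $e_t=\sup_{b,a}|\hat Q_t(b,a)-Q^*_t(b,a)|$, with $e_t=0$ for $t\ge D$. Clipping ensures $e_t\le D$.

**Lemma 3 (Propagation of Leaf Errors).** *For every action $a$,*
$$|\tilde Q(\emptyset,a)-Q^*_t(b,a)|\le e_{t+L}+2D\zeta.$$

*Proof.* We have $N_wW_{ao}=P(o|w,a)N_{wao}$. By (1) and homogeneity, the functions $V^*_{t+|w|}(bN_w)$ and $Q^*_{t+|w|}(bN_w,a)$ also satisfy (8). At any window, the absolute difference between the two solutions is at most the maximum, over actions, of the expected absolute difference one step later. Play $a$ first and a maximizing action at each later window. This defines a measurable policy $\pi$ with
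$$|\tilde Q(\emptyset,a)-Q^*_t(b,a)|\le\mathbb E_{u,\pi}\big|\tilde V(w)-V^*_{t+L_t}(bN_w)\big|,\qquad|w|=L_t.$$

If $t+L\ge D$, the right side is zero. Otherwise let $x=x(b,w)$. Homogeneity and the Lipschitz bound give
$$\begin{aligned}|\hat V_{t+L}(xN_w)-V^*_{t+L}(bN_w)|&\le e_{t+L}\|xN_w\|_1+D\Delta(w)\\&\le e_{t+L}\|bN_w\|_1+2D\Delta(w).\end{aligned}$$
Take expectations, using (3) and Lemma 1. ∎

The coefficient of $e_{t+L}$ is one, although the estimator has signed terms and likelihood ratios as large as $n$. Errors from successive trees therefore add.

*Proof of Theorem 2.* Fix $t$, $a$, and $b\in\mathcal B$, and condition on the later trees. By Lemma 2 and (5), one tree estimates $\tilde Q(\emptyset,a)$ with mean squared error at most $(D\zeta)^2/4$. Its error exceeds $D\zeta$ with probability at most $1/4$. The $J$ trees are conditionally independent, so Hoeffding's inequality bounds the corresponding probability for their median by $e^{-J/8}$.

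There are at most $D|A|(M+1)^n$ choices of $(t,a,b)$. By (5), with probability at least $1-\delta$ every median has error at most $D\zeta$. Work on this event.

Clipping cannot increase the distance to $Q^*_t$. Rounding the value adds at most $D/M\le D\zeta/2$. Replacing an arbitrary belief by $[b]$ changes $Q^*_t$ by at most $Dn/M\le D\zeta/2$. Together with Lemma 3, this gives
$$e_t\le e_{t+L}+4D\zeta.$$
Iterating at most $D$ times yields $e_t\le4D^2\zeta=\epsilon/(2D)$. ∎

#### Policy Performance and Running Time

*Proof of Theorem 3.* On the event of Theorem 2, each greedy action satisfies $V^*_t(b_t)-Q^*_t(b_t,a_t)\le\epsilon/D$. Telescoping (1) along the trajectory gives
$$V^*_0(b_0)-V^{\mathrm{POMSS}}(b_0)=\mathbb E\sum_{t=0}^{D-1}\big(V^*_t(b_t)-Q^*_t(b_t,a_t)\big)\le\epsilon.$$

By Lemma 2 and (5), each tree has at most
$$C=4096\,(n/\zeta)^4(1805|A|^3)^L$$
nodes. One evaluation of $\hat V_t$, or of all the $\hat Q_t(b,a)$, costs $O(n^2JC|\mathcal B_k|)$. Building the trees of one time step takes at most $JC|\mathcal B_k|$ evaluations of $\hat V_{t+L}$, plus $O(n^3)$ operations per node. The total time is $O\big(Dn^3(JC|\mathcal B_k|)^2\big)$.

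Finally, (4) gives $C=(nD/\epsilon)^{O(\log|A|/\kappa)}$ and $|\mathcal B_k|=(nD/\epsilon)^{O(m+1/\kappa)}$. Substituting these and $J$ proves the bound. ∎

**Sampled transitions.** It is enough to have a generative model for $T$. Polynomially many samples estimate every row within $\epsilon/D^2$ in $\|\cdot\|_1$, with high probability. By coupling, this changes the value of every policy by at most $\epsilon/2$. Condition (2) involves only $Z$, so POMSS applies to the estimated model and returns a $2\epsilon$-optimal policy for the true one.

**Bit complexity.** Suppose $O$ is finite and the data are rational. Each $N_w$ comes from at most $L$ updates, and the roundings in Algorithm 3 prevent denominators from accumulating between trees. All numbers then have length polynomial in $C$ and the input length. Rational distributions can be sampled from fair bits with negligible error. Theorem 3 therefore also holds for bit operations, up to a factor polynomial in the input length.

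### 6.3 Optimality of the Exponent

The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{c_0v}\operatorname{poly}(v)$.

**Theorem 4 (Matching Lower Bound).** *Assume this hypothesis. Fix $|A|\ge2$ and a rational $\gamma\in(0,1/2]$. Suppose an algorithm returns, with probability at least $2/3$, an $\epsilon$-optimal policy for every finite $\gamma$-observable POMDP with $|A|$ actions. Suppose that planning and each decision take time $(nD/\epsilon)^\beta$ times a polynomial in the input length. Then*
$$\beta\ge\frac{c_0\lfloor\log_2|A|\rfloor}{2\gamma}.$$

The proof is in Appendix C. Under the hypothesis, Theorems 3 and 4 show that the optimal exponent is $\Theta(\log|A|/\gamma)$, with constants independent of $|A|$ and $\gamma$.

## 7 Examples

### 7.1 Continuous Observation Tiger Problem

Consider the tiger problem of Lim et al. [2020] with a weaker sensor. Listening returns a uniform point in the correct half of $[0,1]$ with probability $(1+\gamma)/2$, and in the other half otherwise. This action satisfies (2) with $m=1$.

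Let $P_1,P_2$ be the densities of $L$ such observations under the two tiger positions. Let $b$ be concentrated on the first position. By Cauchy–Schwarz, an agent that keeps listening has
$$\mathbb E_b\|b_w-u_w\|_1=\int\frac{2P_1P_2}{P_1+P_2}\ge\Big(\int\sqrt{P_1P_2}\Big)^2=(1-\gamma^2)^L.$$
The rate in Corollary 1 is thus optimal up to a constant. Two particles, however, represent any prior in this problem exactly. Lemma 1 shows that, in every observable POMDP, the slowly forgotten part of the prior has a similarly small description.

### 7.2 Navigation with a Gaussian Sensor

Let each state have a position in $\mathbb Z^d$, with at most $m$ states at any position. These might be the possible destinations of a tracked vehicle. The observation is the position plus Gaussian noise with a fixed nondegenerate density $\varphi$. We show that (2) holds with $\gamma$ depending only on $\varphi$.

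Choose a smooth, even, compactly supported function $\eta$ whose translates by $2\pi\mathbb Z^d$ sum to one. Let $\xi$ be the Schwartz function with Fourier transform $\eta/\hat\varphi$. By Fourier inversion, $\xi*\varphi$ equals one at the origin and zero at all other lattice points. Put $c=\sup_o\sum_{y\in\mathbb Z^d}|\xi(o-y)|<\infty$.

Given a vector $v$, let $v_y$ be its sum over the states at position $y$. Define $f(o)=\sum_y\operatorname{sign}(v_y)\xi(o-y)$. Then
$$\sum_y|v_y|=\int f(o)\sum_yv_y\varphi(o-y)\,do\le c\int\Big|\sum_yv_y\varphi(o-y)\Big|\,do,$$
so we may take $\gamma=1/c$. For fixed $\varphi$, $m$, and $|A|$, Theorem 3 solves all such problems in time polynomial in the map size, the horizon, and $1/\epsilon$. The obstacles, dynamics, and rewards are arbitrary.

## 8 Conclusion

Likelihood-weighted sparse trees can plan over long horizons in polynomial time when the sensor is informative and the number of actions is fixed. For $\gamma$-observable problems, the exponent is $O(\log|A|/\gamma)$, which is conditionally optimal and does not depend on the observation space.

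Several questions remain. The factor $\sqrt m$ in Theorem 3 comes from the Frobenius norm in Appendix A and may be removable. Continuous state spaces need a suitable replacement for Definition 1. It would also be useful to know whether volume contraction gives polynomial-time learning of an unknown observable POMDP, and whether the leaf tables can speed up practical solvers such as DESPOT-$\alpha$.

# Appendix

## A Proof of Theorem 1

Multiplying $Y$ and $\nu$ on the right by the same nonnegative matrix preserves the condition on zero columns. We show that a transition does not increase $\Psi$, and that an observation multiplies its integral by at most $\rho_k$. The theorem then follows by integrating over $o_L,\dots,o_1$ in turn, since each action is fixed by the earlier observations.

### A.1 Transition Step

Fix $q\in\mathbb R^k$ and put $y_s=q^\top Y_s$. For a stochastic matrix $T$, Cauchy–Schwarz gives
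$$\frac{\big(\sum_sy_sT(s,s')\big)^2}{\sum_s\nu(s)T(s,s')}\le\sum_s\frac{y_s^2}{\nu(s)}T(s,s'),$$
where terms with zero denominator are omitted. Summing over $s'$ shows that $G(YT,\nu T)\preceq G(Y,\nu)$. The determinant is monotone on positive semidefinite matrices, so $\Psi(YT,\nu T)\le\Psi(Y,\nu)$.

### A.2 Observation Step

Fix the action and omit it from the notation. Put $G_s=Y_sY_s^\top/\nu(s)$, with $G_s=0$ if $\nu(s)=0$. The Gram matrices before and after observing $o$ are
$$G=\sum_sG_s,\qquad F_o=\sum_sZ(o|s)G_s.$$
We must show that $\int(\det F_o)^{1/k}do\le\rho_k(\det G)^{1/k}$.

If $G$ is singular, a vector in its kernel lies in the kernel of every $G_s$, and both sides vanish. Otherwise, replacing $Y$ by $G^{-1/2}Y$ scales both sides equally. We may therefore assume $G=I$.

Let $\tau_o=\operatorname{tr}F_o/k$. Since $\int F_o\,do=I$, the function $\tau$ is a probability density. Where $\tau_o=0$ we have $F_o=0$, and such observations contribute nothing. Elsewhere define
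$$r_o=\|F_o/\tau_o-I\|_{\mathrm F},$$
using the Frobenius norm.

**Step 1: Observability makes $r_o$ large on average.** Let $H_s=G_s-(\operatorname{tr}G_s/k)I$. Then
$$\sum_sH_s=0,\qquad\sum_sZ(o|s)H_s=F_o-\tau_oI.$$
Let $\Xi$ be a standard normal $k\times k$ matrix. Apply (2) to $v(s)=\langle\Xi,H_s\rangle$ and average over $\Xi$. Since $\mathbb E|\langle\Xi,H\rangle|=\sqrt{2/\pi}\,\|H\|_{\mathrm F}$ for every $H$, we obtain
$$\int\tau_or_o\,do\ge\gamma\sum_c\Big\|\sum_{s\in c}H_s\Big\|_{\mathrm F}.$$

For a class $c$, the matrix $G_c=\sum_{s\in c}G_s$ is positive semidefinite of rank at most $m$. Thus $\|G_c\|_{\mathrm F}^2\ge(\operatorname{tr}G_c)^2/m$. Since $k\ge2m$,
$$\Big\|\sum_{s\in c}H_s\Big\|_{\mathrm F}^2=\|G_c\|_{\mathrm F}^2-\frac{(\operatorname{tr}G_c)^2}k\ge\frac{(\operatorname{tr}G_c)^2}{2m}.$$
The traces of the $G_c$ sum to $k$. Hence
$$\int\tau_or_o\,do\ge\kappa k.\tag{9}$$

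**Step 2: A large $r_o$ makes the determinant small.** Write the eigenvalues of $F_o/\tau_o$ as $1+x_1,\dots,1+x_k$. They are nonnegative and sum to $k$. Therefore $\sum_ix_i=0$ and $r_o^2=\sum_ix_i^2\le k^2-k$. For $-1<x\le r_o$,
$$x-\ln(1+x)=\int_0^x\frac y{1+y}\,dy\ge\frac{x^2}{2(1+r_o)}.$$
Put $\psi(r)=r^2/(2(1+r))$. Summing over the eigenvalues gives $\det(F_o/\tau_o)\le e^{-\psi(r_o)}$, which also holds if an eigenvalue is zero. We have $\psi(r_o)\le k$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence
$$(\det F_o)^{1/k}\le\tau_o\Big(1-\frac{\psi(r_o)}{2k}\Big).$$

**Step 3: Averaging.** The function $\psi$ is convex and increasing on $[0,\infty)$. Jensen's inequality for the density $\tau$, together with (9), yields
$$\int(\det F_o)^{1/k}do\le1-\frac{\psi(\kappa k)}{2k}=\rho_k.\qquad∎$$

## B Proof of Lemma 2

Let $c_d^2=(2nD)^2(19|A|)^d$. We prove two statements by induction on $d=L_t-|w|$, for all windows $w$ and levels $\ell$. The tree $z=\text{Grow}(w,\ell)$ has at most $(5|A|)^d16^\ell$ nodes, and
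$$\mathbb E\big(\text{EstimateV}(z,b)-\tilde V(w)\big)^2\le c_d^24^{-\ell}.\tag{10}$$

If $\ell=0$, the tree has one node, the estimate is zero, and $|\tilde V(w)|\le2nD$. If $d=0$ and $\ell\ge1$, the tree has one node and the estimate is exact. Now let $d,\ell\ge1$, fix an action $a$, and write $c=c_{d-1}$.

**Bias.** The expectations of the level averages in EstimateQ telescope. Their sum is the expected level-$\ell$ estimate at $wao$, where $o\sim P(\cdot|w,a)$. By (8) and the induction hypothesis, the bias is at most $c2^{-\ell}$.

**Variance.** The two subtrees in a level-$j$ difference share the observation $o$, so both estimate $\tilde V(wao)$. Their difference has $L^2$ norm at most $c2^{-j}+c2^{-(j-1)}=3c2^{-j}$. Distinct differences are independent. The variance is therefore at most
$$\sum_{j=1}^\ell\frac{9c^24^{-j}}{8^{\ell-j}}=9c^24^{-\ell}\sum_{j=1}^\ell2^{j-\ell}\le18c^24^{-\ell}.$$

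Thus EstimateQ has mean squared error at most $19c^24^{-\ell}$. The squared error of a maximum is at most the sum of the squared errors of its $|A|$ arguments. This proves (10), and at the root it gives the stated bound for EstimateQ.

**Size.** The number of nodes is at most
$$1+2|A|\sum_{j=1}^\ell8^{\ell-j}(5|A|)^{d-1}16^j\le1+4|A|(5|A|)^{d-1}16^\ell\le(5|A|)^d16^\ell.\qquad∎$$

## C Proof of Theorem 4

Take a 3-SAT formula with $v$ variables and $h=O(v^3)$ distinct clauses. Put $q=\lfloor\log_2|A|\rfloor$, and divide the variables into $d=\lceil v/q\rceil$ groups of at most $q$.

A state consists of a clause and a flag, so $n=2h$. Initially the clause is uniform and the flag is zero. The clause never changes. At each of the first $d$ steps, the action assigns values to the next group of variables. The flag becomes one, and stays one, if these values satisfy the clause. A final step pays the flag, and all other rewards are zero. Thus $D=d+1$.

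Independently at each step, the observation is the state with probability $\gamma$ and a blank otherwise. This sensor satisfies (2) with equality for $m=1$. Set
$$\epsilon=\frac{4^{-\lceil\gamma d\rceil}}{2h}\le\frac{(1-\gamma)^d}{2h},$$
where we used $1-\gamma\ge4^{-\gamma}$ for $\gamma\le1/2$.

Run the planner, feed its policy a sequence of blanks, and check whether the resulting assignment satisfies the formula. An unsatisfiable formula is never accepted.

Suppose the formula is satisfiable, so the optimal value is one. Let $p$ be the probability, over the returned policy's own randomness, that the assignment fails. The first $d$ observations are all blank with probability $(1-\gamma)^d$, independently of the clause. A failing assignment violates at least one of the $h$ clauses. The policy therefore loses at least $p(1-\gamma)^d/h$. If it is $\epsilon$-optimal, then $p\le1/2$. The formula is thus accepted with probability at least $1/3$, and a constant number of repetitions gives bounded error.

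For fixed $|A|$, $\gamma$, and $\beta$, the running time is
$$(nD/\epsilon)^\beta\operatorname{poly}(v)=2^{2\gamma\beta v/q}\operatorname{poly}(v).$$
The hypothesis forces $2\gamma\beta/q\ge c_0$. ∎
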